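# Best descriptions of feasible sets for asymptotic stationarity with applications to complementarity-constrained and bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a feasible point of a Lipschitzian program is asymptotically stationary in terms of Clarke's subdifferential depends on the functions which describe the feasible set. We ask whether there is a best description. For each closed, locally contractible subset of $\mathbb R^n$, we construct one $C^\infty$ inequality with $2n+2$ auxiliary variables which is best for all feasible points and all continuously differentiable objectives at once. Its asymptotically stationary points are precisely those where the weak slope from metric critical point theory vanishes. It follows that the weak slope equals the distance from the negative gradient to a possibly nonconvex normal cone, and that this cone obeys a chain rule. Examples show that neither local contractibility nor the auxiliary variables can be dropped. Two applications are given. For complementarity constraints satisfying linear independence, the minimum function is a best description. For linear bilevel programs, it is undecidable whether a given stationary point can be removed by changing the description.

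**MSC:** 49J52, 58E05, 90C30, 90C33

## 1 Introduction

Asymptotic stationarity conditions hold at local minimizers without constraint qualifications, and they describe the limit points of many solution methods, see Andreani et al. (2016, 2019). Mehlitz (2021) extended them to programs with locally Lipschitz data. The version based on Clarke's subdifferential is called A$\partial^{\rm c}$-stationarity. For smooth data, it is the usual approximate Karush–Kuhn–Tucker condition.

This condition depends on how the constraints are written. Mehlitz (2021, Section 4) observes that rewriting complementarity constraints with the minimum function yields a sharper condition than rewriting them with the Fischer–Burmeister function. This suggests the following question.

> Does a feasible set possess a description with the fewest A$\partial^{\rm c}$-stationary points, whatever the objective is? If so, which points remain?

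For the limiting subdifferential, the distance function settles the question, see Remark 3.8. For Clarke's subdifferential and for smooth data, we answer it for every closed, locally contractible set $Z\subset\mathbb R^n$. This includes all closed semialgebraic sets, and no constraint qualification is needed. Theorem 3.2 provides a best description, which is even smooth. The points which remain are those where the *weak slope* $|d(f|_Z)|$ of the objective $f$ vanishes. This slope goes back to Degiovanni and Marzocchi (1994), Katriel (1994), and Ioffe and Schwartzman (1996). Since one description works for all objectives, we also obtain the formula
$$|d(f|_Z)|(z)=\operatorname{dist}\bigl(-\nabla f(z),\mathcal N^{\rm h}_Z(z)\bigr),$$
where the cone $\mathcal N^{\rm h}_Z(z)$ depends only on $Z$ and $z$.

Let us compare this with earlier work. Lower bounds for the weak slope by subgradients, and the resulting multiplier rules, are due to Degiovanni and Marzocchi (1994), Degiovanni and Schuricht (1998), and Campa and Degiovanni (2000). Such bounds are exact in special cases, e.g., for maxima of finitely many smooth functions, see Mémoli and Wang (2026, Proposition 3.5). Vichery (2013) uses the microsupport of Kashiwara and Schapira (1990) to define a homological subdifferential whose elements survive every uniform approximation of a function. Proposition 3.3, the easier half of our theorem, is in the spirit of these results. For structured problem classes satisfying linear independence, the topologically relevant stationary points have been identified, see Jongen et al. (2009) and Shikhman (2024). The limits produced by particular reformulations are studied by Kanzow and Schwartz (2015), Bai et al. (2026), and Lämmel and Shikhman (2026). Our main contribution is the converse half, namely one description which removes every removable point for every objective. We are not aware of an earlier result of this kind.

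Section 2 collects preliminary results, and Section 3 contains the main theorem. Complementarity constraints are treated in Section 4, and piecewise affine and bilevel programs in Section 5. Section 6 names some open questions.

## 2 Notation and preliminaries

We use the Euclidean norm and write $\mathbb B_\delta(z)$ for closed balls. Outer limits of sets are denoted by $\limsup$, Clarke's subdifferential by $\partial^{\rm c}$, and the limiting normal cone by $\mathcal N_Z$. From now on, *smooth* means $C^\infty$, and $Z\subset\mathbb R^n$ is nonempty and closed.

A set is *locally contractible* if each relative neighborhood of any of its points contains a smaller one which can be contracted within the larger one. The empty set is not contractible. We use two classical facts about a locally compact, locally contractible set $A\subset\mathbb R^n$, see Dold (1972, IV.8) and Hu (1965, Chapter III).

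- **(T1)** $A$ is a retract of an open subset of $\mathbb R^n$.
- **(T2)** If $A$ is also contractible, each continuous map from a closed subset of a metric space into $A$ extends continuously to a map from the whole space into $A$.

### 2.1 Variational analysis

The first lemma is a variant of the usual construction of pseudo-gradient fields.

**Lemma 2.1.** *Let $B\subset\mathbb R^m$ be compact, $\Phi\colon\mathbb R^m\to\mathbb R$ locally Lipschitz, $\Xi\colon B\to\mathbb R^m$ continuous, and $\sigma>0$. Assume that $\|\Xi\|>\sigma$ on $B$ and that*
$$\operatorname{dist}\bigl(\Xi(x),\mathbb R_+\partial^{\rm c}\Phi(x)\bigr)>\sigma\qquad\text{for all }x\in B\text{ with }\Phi(x)>0 .$$
*Then, for each $\eta>0$, there is a smooth, compactly supported vector field $X$ with $\|X\|\le1$ and $\Xi^\top X\ge\sigma$ on $B$ whose integral curves $\gamma\colon[0,T]\to B$ satisfy*
$$\Phi(\gamma(T))\le\max(\Phi(\gamma(0)),\eta)+\eta T. \tag{2.1}$$

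*Proof.* Let $x\in B$ satisfy $\Phi(x)\ge\eta$. Subtract from $\Xi(x)$ its projection onto the closure of the convex cone $\mathbb R_+\partial^{\rm c}\Phi(x)$, and normalize. This gives a unit vector $v_x$ with $\Xi(x)^\top v_x>\sigma$ and $\zeta^\top v_x\le0$ for all $\zeta\in\partial^{\rm c}\Phi(x)$. Since $\partial^{\rm c}\Phi$ is locally bounded and outer semicontinuous, all $x'\in B$ in an open neighborhood of $x$ satisfy $\Xi(x')^\top v_x>\sigma$ and $\zeta^\top v_x<\eta$ for all $\zeta\in\partial^{\rm c}\Phi(x')$.

If $\Phi(x)<\eta$, set $v_x:=\Xi(x)/\|\Xi(x)\|$ and take a neighborhood where $\Phi<\eta$ and $\Xi^\top v_x>\sigma$. We obtain $X$ by patching finitely many of the vectors $v_x$ with a smooth partition of unity. The Lipschitz function $t\mapsto\max(\Phi(\gamma(t)),\eta)$ then has derivative at most $\eta$ almost everywhere. ∎

### 2.2 The weak slope

Let $f\colon Z\to\mathbb R$ be continuous. Its weak slope $|df|(\bar z)$ at $\bar z\in Z$ is the supremum of all $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H\colon(Z\cap\mathbb B_\delta(\bar z))\times[0,\delta]\to Z$ with
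$$\|H(z,t)-z\|\le t,\qquad f(H(z,t))\le f(z)-\sigma t .$$
Whether it vanishes is invariant under local bi-Lipschitz changes of variables.

**Definition 2.2.** Let $s_Z(z,\xi)$ be the weak slope at $z\in Z$ of the function $z'\mapsto-\xi^\top z'$ on $Z$. The *homotopical normal cone* to $Z$ at $z$ is
$$\mathcal N^{\rm h}_Z(z):=\{\xi\in\mathbb R^n\mid s_Z(z,\xi)=0\}.$$

**Lemma 2.3.** *The function $s_Z$ is lower semicontinuous, and it is positively homogeneous and $1$-Lipschitz in $\xi$. Thus, $\mathcal N^{\rm h}_Z$ has a closed graph, and its values are cones containing $0$. For $f\in C^1(\mathbb R^n)$, we have $|d(f|_Z)|(z)=s_Z(z,-\nabla f(z))$.*

*Proof.* A map $H$ with rate $\sigma$ for $(z,\xi)$ has rate $\sigma-\|\xi-\xi'\|$ for $(z',\xi')$ whenever $z'$ is close to $z$. Homogeneity is clear. Finally, $f$ differs from its linearization at $z$ by a function whose Lipschitz constant is arbitrarily small near $z$. ∎

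Next, we combine local deformations by composition, following Corvellec et al. (1993), and keep $\xi$ as a parameter.

**Lemma 2.4.** *Let $K\subset Z\times\mathbb R^n$ be compact with $s_Z>0$ on $K$. Then there are $c\in(0,1]$, $\tau_0>0$, and a continuous map $G\colon Z\times\mathbb R^n\times[0,\tau_0]\to Z$ such that $\|G(z,\xi,\tau)-z\|\le\tau$ holds everywhere and*
$$\xi^\top(G(z,\xi,\tau)-z)\ge c\tau\qquad\text{whenever }(z,\xi)\in K .$$

*Proof.* We can cover $K$ by sets $U_j:=\operatorname{int}\mathbb B_{\delta_j}(z_j)\times\operatorname{int}\mathbb B_{\delta_j}(\xi_j)$, $j=1,\dots,N$, for which there are $\sigma_j>0$ and continuous maps $H_j\colon(Z\cap\mathbb B_{2\delta_j}(z_j))\times[0,\delta_j]\to Z$ with
$$\|H_j(z,t)-z\|\le t,\qquad \xi^\top(H_j(z,t)-z)\ge\sigma_jt\quad(\xi\in\mathbb B_{\delta_j}(\xi_j)).$$
Choose continuous functions $\chi_j\ge0$ supported in $U_j$ such that $\sum_j\chi_j\le1$, with equality on $K$. Set $\tau_0:=\min_j\delta_j$ and $c:=\min(1,\sigma_1,\dots,\sigma_N)$.

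Starting from $z^0:=z$, let $z^j:=H_j(z^{j-1},\tau\chi_j(z,\xi))$ if $\chi_j(z,\xi)>0$, and $z^j:=z^{j-1}$ otherwise. Due to $\|z^j-z^{j-1}\|\le\tau\chi_j(z,\xi)$, these points are well defined and depend continuously on $(z,\xi,\tau)$. Summing the estimates shows that $G(z,\xi,\tau):=z^N$ has the stated properties. ∎

## 3 Best descriptions for Lipschitzian nonlinear programs

**Definition 3.1.** A *description* $\mathcal D$ of $Z$ is a finite system
$$\varphi_i(z,w)\le0\quad(i\in I),\qquad\varphi_i(z,w)=0\quad(i\in J)$$
with locally Lipschitz functions $\varphi_i\colon\mathbb R^n\times\mathbb R^d\to\mathbb R$ whose solution set is the graph of a continuous map $\omega\colon Z\to\mathbb R^d$. The case $d=0$ is allowed.

Fix $\bar z\in Z$, set $\bar x:=(\bar z,\omega(\bar z))$, and let $I(\bar x)$ be the set of inequalities active at $\bar x$. As in Mehlitz (2021, Section 3), let $\mathcal M^{\rm c}(x)$ be the union of the sets
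$$\sum_{i\in I(\bar x)}\lambda_i\,\partial^{\rm c}\varphi_i(x)+\sum_{i\in J}\lambda_i\bigl(\partial^{\rm c}\varphi_i(x)\cup\partial^{\rm c}(-\varphi_i)(x)\bigr)$$
over all $\lambda_i\ge0$. We define
$$\mathcal C_{\mathcal D}(\bar z):=\Bigl\{\xi\in\mathbb R^n\Bigm|(\xi,0)\in\limsup_{x\to\bar x}\mathcal M^{\rm c}(x)\Bigr\}.$$
For $f\in C^1(\mathbb R^n)$, the point $\bar x$ is A$\partial^{\rm c}$-stationary for the minimization of $f(z)$ subject to $\mathcal D$ if and only if $-\nabla f(\bar z)\in\mathcal C_{\mathcal D}(\bar z)$, see Mehlitz (2021, Lemma 3.6). In this case, we also call $\bar z$ A$\partial^{\rm c}$-stationary in $\mathcal D$. We call $\mathcal D$ a *best description* if $\mathcal C_{\mathcal D}(z)\subset\mathcal C_{\mathcal D'}(z)$ holds for all $z\in Z$ and all descriptions $\mathcal D'$.

**Theorem 3.2.** *Let $Z$ be locally contractible, and set $d:=2n+2$.*

*(a) Each description $\mathcal D$ of $Z$, with any number of auxiliary variables, satisfies $\mathcal N^{\rm h}_Z(\bar z)\subset\mathcal C_{\mathcal D}(\bar z)$ for all $\bar z\in Z$.*

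*(b) There is a smooth function $\varphi\colon\mathbb R^n\times\mathbb R^d\to[0,\infty)$ with zero set $Z\times\{0\}$ such that*
$$\forall\bar z\in Z\colon\quad\limsup_{x\to(\bar z,0)}\mathbb R_+\nabla\varphi(x)\subset\mathcal N^{\rm h}_Z(\bar z)\times\mathbb R^d. \tag{3.1}$$

*Hence, $\varphi\le0$ is a best description. For each $f\in C^1(\mathbb R^n)$, its A$\partial^{\rm c}$-stationary points are precisely the zeros of $|d(f|_Z)|$.*

### 3.1 Points which cannot be removed

With a description, we associate its constraint violation
$$\Phi:=\max\bigl(0,\ \varphi_i\ (i\in I),\ \pm\varphi_i\ (i\in J)\bigr).$$
Let $x$ be near $\bar x$ with $\Phi(x)>0$. Then no index from $I\setminus I(\bar x)$ attains this maximum, and at most one sign does for each $i\in J$. The maximum rule (Clarke, 1983, Proposition 2.3.12) therefore gives
$$\mathbb R_+\partial^{\rm c}\Phi(x)\subset\mathcal M^{\rm c}(x). \tag{3.2}$$
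Since outer limits are closed, the next result implies Theorem 3.2(a).

**Proposition 3.3.** *Assume that $Z\cap V$ is locally contractible for an open neighborhood $V$ of $\bar z\in Z$. Then, for each description and each $\xi\in\mathbb R^n$,*
$$\operatorname{dist}\Bigl((\xi,0),\limsup_{x\to\bar x}\mathcal M^{\rm c}(x)\Bigr)\le s_Z(\bar z,\xi).$$

*Proof.* Let $\sigma>0$ be smaller than the left-hand side. Then $\operatorname{dist}((\xi,0),\mathcal M^{\rm c}(x))>\sigma$ holds on some ball $B:=\mathbb B_{2\delta}(\bar x)$, and we may assume $\mathbb B_{2\delta}(\bar z)\subset V$. For small $\delta$, (3.2) and $0\in\mathcal M^{\rm c}(x)$ show that Lemma 2.1 applies with $\Xi\equiv(\xi,0)$.

Choose $\delta'\in(0,\delta]$ such that $(z,\omega(z))\in\mathbb B_\delta(\bar x)$ for all $z\in Z\cap\mathbb B_{2\delta'}(\bar z)$. For these $z$ and $t\in[0,\delta']$, let $E(z,t)$ be the $\mathbb R^n$-component of the integral curve of $X$ starting at $(z,\omega(z))$. Then $\|E(z,t)-z\|\le t$ and $\xi^\top(E(z,t)-z)\ge\sigma t$.

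By (2.1), these curves stay in $\{x\in B\mid\Phi(x)\le\eta(1+\delta)\}$. As $\eta\downarrow0$, these compact sets shrink to $B\cap\operatorname{gph}\omega$. We can thus compose $E$ with a retraction onto $Z\cap V$ from (T1). For each $\varepsilon>0$, a sufficiently small $\eta$ yields a continuous map $H^\varepsilon\colon(Z\cap\mathbb B_{2\delta'}(\bar z))\times[0,\delta']\to Z$ with
$$H^\varepsilon(z,0)=z,\qquad\|H^\varepsilon(z,t)-z\|\le t+\varepsilon,\qquad\xi^\top(H^\varepsilon(z,t)-z)\ge\sigma t-\varepsilon .$$

It remains to remove the additive errors. Fix $\kappa\in(0,\min(1,\sigma))$. For $k\ge1$, set $t_k:=2^{-k}\delta'$ and $H_k:=H^{\kappa t_k/4}$. For $z\in Z\cap\mathbb B_{\delta'}(\bar z)$ and $t=(1-\mu)t_{k+1}+\mu t_k$ with $\mu\in[0,1]$, define
$$H(z,t):=H_k\bigl(H_{k+1}(z,(1-\mu)t),\mu t\bigr),\qquad H(z,0):=z .$$
The two errors add up to at most $\kappa t$. In particular, the inner point lies in $\mathbb B_{2\delta'}(\bar z)$, and
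$$\|H(z,t)-z\|\le(1+\kappa)t,\qquad\xi^\top(H(z,t)-z)\ge(\sigma-\kappa)t .$$
The definitions agree at the times $t_k$, and the first estimate gives continuity at $t=0$. Rescaling time yields $s_Z(\bar z,\xi)\ge(\sigma-\kappa)/(1+\kappa)$. Now let $\kappa\downarrow0$. ∎

### 3.2 Removal of all other points

Let us first explain the idea. For fixed $y$, the weak slope of $a\mapsto\|y-a\|^2$ on $Z$ vanishes precisely if $y-a\in\mathcal N^{\rm h}_Z(a)$. At such a point, the gradient with respect to $y$ lies in $\mathcal N^{\rm h}_Z(a)$. We need a *smooth* function with approximately this property, although the available descent steps are merely continuous and need not be invertible.

To obtain one, we use two copies of $a$ and a periodic clock variable. While one copy is evaluated, the other is moved to a better position, and then they exchange roles. This device is inspired by the mapping torus trick of Mather (1965) and by the simulation of iterated maps with two registers in Branicky (1995).

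In the next two lemmas, $Z$ is locally contractible, $r\in(0,1)$ is fixed, $Y:=\mathbb B_{1/r}(0)\subset\mathbb R^n$, and $\Gamma:=\operatorname{gph}\mathcal N^{\rm h}_Z$.

**Lemma 3.4.** *There are $\varepsilon\in(0,r^2]$, $M>0$, and smooth maps $P\colon\mathbb R^n\to[0,9]$, $\rho\colon\mathbb R^{2n}\to[0,r^2]$, $g\colon\mathbb R^{2n}\to\mathbb R^n$ such that the following assertions hold for $F(y,a):=\|y-a\|^2+P(a)$.*

*(a) $P$ vanishes on $Z$, and $P(a)<9$ implies $\operatorname{dist}(a,Z)<r/2$.*

*(b) We have $\|\nabla_y\rho\|\le r^2$. If $\rho(y,a)>0$, then $P(a)<r^2$ and $\operatorname{dist}((a,y-a),\Gamma)<r^2$.*

*(c) If $y\in Y$ and $F(y,a)\le5$, then $\|g(y,a)-a\|\le1$ and*
$$\forall b\in\mathbb R^n\colon\quad F(y,b)+\varepsilon\le F(y,a)+\rho(y,a)+M\|b-g(y,a)\|^2 .$$

*Proof.* By mollification, we find a smooth $\chi\colon\mathbb R^{2n}\to[0,1]$ and $L>0$ with $\|\nabla\chi\|\le L$ such that $\chi=1$ where $\operatorname{dist}(\cdot,\Gamma)\le r^2/2$ and $\chi=0$ where $\operatorname{dist}(\cdot,\Gamma)\ge r^2$. Apply Lemma 2.4 to
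$$K:=\{(z,p)\in Z\times\mathbb R^n\mid\|z\|\le1/r+4,\ \|p\|\le3,\ \operatorname{dist}((z,p),\Gamma)\ge r^2/4\},$$
and set
$$\tau:=\min\bigl(\tau_0,\ c/8,\ r^2/28,\ r^2/(14L)\bigr),\qquad\varepsilon:=c\tau/4 .$$
Let $\Pi$ be a retraction onto $Z$ from (T1). Choose $\delta\in(0,\tau]$ so small that $\Pi$ is defined and satisfies $\|\Pi(a)-a\|\le c\tau/12$ on the compact set
$$A:=\{a\in\mathbb R^n\mid\|a\|\le1/r+3,\ \operatorname{dist}(a,Z)\le2\delta\}.$$
Let $g$ be a polynomial map with
$$\|g(y,a)-G(\Pi(a),y-a,\tau)\|\le\min(\delta,c\tau/12)\qquad\text{on }Y\times A .$$
Choose $P$ such that $P=0$ where $\operatorname{dist}(\cdot,Z)\le\delta$ and $P=9$ where $\operatorname{dist}(\cdot,Z)\ge2\delta$. Let $\zeta\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,r^2/2]$, and equal to $0$ on $[r^2,\infty)$. Finally, set
$$\rho(y,a):=14\tau\,\chi(a,y-a)\,\zeta(P(a)).$$
Assertions (a) and (b) follow directly from these choices.

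To prove (c), write $p:=y-a$ and $g:=g(y,a)$. We have $\|p\|\le3$ and $a\in A$. This gives $P(g)=0$, $\|g-a\|\le2\tau\le1$, and
$$F(y,g)\le\|p\|^2-2p^\top(g-a)+4\tau^2. \tag{3.3}$$
We claim that
$$F(y,g)+2\varepsilon\le F(y,a)+\rho(y,a). \tag{3.4}$$
If $\chi(a,p)<1$, then $(\Pi(a),p)\in K$. Hence, $p^\top(g-a)\ge c\tau-3\cdot c\tau/6=c\tau/2$, and (3.3) gives $F(y,g)\le\|p\|^2-2\varepsilon$.

If $\chi(a,p)=1$, then $\rho(y,a)=14\tau$ or $P(a)>r^2/2\ge14\tau$. Since (3.3) gives $F(y,g)+2\varepsilon\le\|p\|^2+14\tau$, (3.4) follows again.

By compactness, there is $\vartheta>0$, independent of $(y,a)$, such that $\|b-g\|\le\vartheta$ implies $F(y,b)\le F(y,g)+\varepsilon$. For these $b$, (3.4) proves (c). For all other $b$, we use $\|y-g\|\le4$ to find
$$F(y,b)+\varepsilon\le42+2\|b-g\|^2\le M\|b-g\|^2,\qquad M:=2+42/\vartheta^2 .$$
This completes the proof. ∎

**Lemma 3.5.** *Let $d:=2n+2$. There is a smooth function $h\colon\mathbb R^n\times\mathbb R^d\to[0,1]$ which vanishes on a neighborhood of $Z\times\{0\}$ and has the following properties at each $x=(y,w)\in Y\times\mathbb R^d$.*

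*(a) If $h(x)<1$, then $\operatorname{dist}(x,Z\times\{0\})\le4r$.*

*(b) If $\nabla h(x)\ne0$, then some $z\in Z$ satisfies $\|z-y\|<4r$ and $\operatorname{dist}(\nabla_yh(x),\mathcal N^{\rm h}_Z(z))\le3r\|\nabla h(x)\|$.*

*Proof.* *Step 1: The clock.* Let $Q\colon\mathbb R^n\to[0,\infty)$ be smooth, convex, even, and coercive, with $Q=0$ on $\mathbb B_1(0)$. Let $\alpha\colon\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\alpha=0$ on $(-\infty,1/8]$ and $\alpha=1$ on $[3/8,\infty)$. Set $\beta(\theta):=\alpha(\theta-1/2)$. With the data from Lemma 3.4, define, for $\theta\in[0,1]$,
$$\begin{aligned}\Psi(y,a,b,\theta):={}&Q(a-b)-\varepsilon\theta+\beta(\theta)\bigl[F(y,b)+\varepsilon\bigr]\\&+(1-\beta(\theta))\Bigl[F(y,a)+\alpha(\theta)\bigl(\rho(y,a)+M\|b-g(y,a)\|^2\bigr)\Bigr].\end{aligned}$$
Near $\theta=0$, this equals $Q(a-b)+F(y,a)-\varepsilon\theta$. Near $\theta=1$, it equals $Q(b-a)+F(y,b)-\varepsilon(\theta-1)$. Hence, the rule
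$$\Psi(y,a,b,\theta+1)=\Psi(y,b,a,\theta) \tag{3.5}$$
extends $\Psi$ to a smooth function which is $2$-periodic in $\theta$. Everywhere, we have
$$\Psi(y,a,b,\theta)\ge Q(a-b)+\min(F(y,a),F(y,b))-\varepsilon. \tag{3.6}$$

*Step 2: Critical points with respect to $(a,b,\theta)$.* Consider a point with $y\in Y$, $3r^2\le\Psi\le4r^2$, and $\nabla_{(a,b,\theta)}\Psi=0$. We claim that $v:=\nabla_y\Psi$ satisfies
$$\exists z\in Z\colon\quad\|z-y\|<4r,\qquad\operatorname{dist}(v,\mathcal N^{\rm h}_Z(z))<3r\|v\|. \tag{3.7}$$
By (3.5), we may assume $\theta\in[0,1]$.

Suppose that $\theta\ge1/2$. Then $\alpha=1$ near $\theta$, so $\partial_\theta\Psi=-\varepsilon+\beta'(\theta)(\Psi_2-\Psi_1)$ with
$$\Psi_1:=F(y,a)+\rho(y,a)+M\|b-g(y,a)\|^2,\qquad\Psi_2:=F(y,b)+\varepsilon .$$
If $\Psi_1<\Psi_2$, then $F(y,a)\le\Psi_1\le\Psi+\varepsilon\le5$, which contradicts Lemma 3.4(c). Thus, $\partial_\theta\Psi\le-\varepsilon$, which is impossible.

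Consequently, $\theta<1/2$. Then $\beta$ vanishes near $\theta$, and $F(y,a)\le\Psi+\varepsilon\le5r^2$. The function
$$b'\mapsto Q(a-b')+\alpha(\theta)M\|b'-g(y,a)\|^2$$
is convex and nonnegative, and it vanishes at $g(y,a)$ by Lemma 3.4(c). Its gradient vanishes at $b$, so its value does too. Since this expression is nonnegative as a function of *all* variables, all its first derivatives vanish at our point. With $p:=y-a$, we obtain
$$\Psi=\|p\|^2+P(a)-\varepsilon\theta+\alpha\rho,\qquad0=\partial_\theta\Psi=-\varepsilon+\alpha'\rho,\qquad v=2p+\alpha\nabla_y\rho .$$

The second equation forces $\rho(y,a)>0$. By Lemma 3.4(b), we have $P(a)<r^2$, and there is $(z,\xi)\in\Gamma$ with $\|z-a\|<r^2$ and $\|\xi-p\|<r^2$. The first equation now gives $r\le\|p\|\le\sqrt5\,r$, so $\|z-y\|<4r$. The third one gives $\|v\|\ge2r-r^2\ge r$ and $\|v-2\xi\|<3r^2\le3r\|v\|$. This proves (3.7).

*Step 3: The auxiliary variables.* Write $w=(w_1,w_2,w_3)\in\mathbb R^n\times\mathbb R^n\times\mathbb C\cong\mathbb R^d$. For $w_3\ne-1$, write $1+w_3=\exp(l+\mathrm i\pi\theta)$ with real $l,\theta$, and set
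$$\psi(y,w):=\Psi(y,y+w_1,y+w_2,\theta)+l^2 .$$
This function is well defined and smooth, and it vanishes on $Z\times\{0\}$. By (3.6), it tends to $\infty$ uniformly as $w_3\to-1$, and
$$S:=\{(y,w)\mid y\in Y,\ \psi(y,w)\le4r^2\}$$
is compact. By (3.6) and Lemma 3.4(a), $\operatorname{dist}(y,Z)<\sqrt5\,r+r/2<3r$ holds on $S$.

Let $S'$ consist of those points of $S$ where $\psi\ge3r^2$ and where (3.7) fails for $v:=\nabla_y\psi$. Since (3.7) is an open condition on $(y,v)$, $S'$ is compact. The equation $\nabla_w\psi=0$ implies $l=0$, $\nabla_{(a,b,\theta)}\Psi=0$, and $\nabla_y\psi=\nabla_y\Psi$. By Step 2, it has no solution in $S'$. We can thus choose $\nu>0$ with
$$\nu\|w\|\le r\ \text{ on }S,\qquad\nu\|\nabla_y\psi\|\le r\|\nabla_w\psi\|\ \text{ on }S'.$$

Let $\kappa\colon\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,3r^2]$ and $\kappa=1$ on $[4r^2,\infty)$. Set $h(y,w):=\kappa(\psi(y,w/\nu))$, with the value $1$ where $\psi$ is undefined. This function is smooth, vanishes near $Z\times\{0\}$, and satisfies (a).

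If $y\in Y$ and $\nabla h(y,w)\ne0$, then $3r^2\le\psi(y,w/\nu)\le4r^2$, and $\nabla h$ is a positive multiple of $(\nabla_y\psi,\nabla_w\psi/\nu)$. For $(y,w/\nu)\notin S'$, (b) follows from (3.7). Otherwise, $\|\nabla_yh\|\le r\|\nabla h\|$, and (b) holds for a point $z\in Z$ nearest to $y$ because $0\in\mathcal N^{\rm h}_Z(z)$. ∎

*Proof of Theorem 3.2(b).* Let $h_k$ be the function from Lemma 3.5 for $r=r_k$. We choose $r_k\le1/(k+1)$ recursively, so small that $h_1,\dots,h_{k-1}$ vanish on a neighborhood of
$$\{x\in\mathbb B_k(0)\mid\operatorname{dist}(x,Z\times\{0\})\le4r_k\}.$$
This is possible by compactness. Let $\chi_k\ge0$ be smooth, compactly supported, and equal to $1$ on $\mathbb B_k(0)$. Choose $c_k>0$ such that $c_k\chi_kh_k$ and its derivatives up to order $k$ are bounded by $2^{-k}$. Then
$$\varphi:=\sum_{k=1}^\infty c_k\chi_kh_k$$
is smooth, nonnegative, and zero on $Z\times\{0\}$. It is positive elsewhere by Lemma 3.5(a).

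Fix $\bar z\in Z$ and an integer $k_0>\|\bar z\|+1$. Near $(\bar z,0)$, the terms with $k<k_0$ vanish, and $\chi_k=1$ for all $k\ge k_0$. Let $x$ be such a nearby point. If $\nabla h_k(x)\ne0$ for some $k\ge k_0$, then $h_k(x)<1$, so $h_1,\dots,h_{k-1}$ vanish near $x$. Therefore, at most one term contributes to $\nabla\varphi(x)$.

Now let $x^j\to(\bar z,0)$, $\lambda_j\ge0$, and $\lambda_j\nabla\varphi(x^j)\to(\xi,\zeta)\ne0$. For large $j$, we have $0\ne\nabla\varphi(x^j)=c_{k_j}\nabla h_{k_j}(x^j)$ for some $k_j$. Each $h_k$ vanishes near $(\bar z,0)$, so $k_j\to\infty$. Lemma 3.5(b) provides points $z^j\in Z$ with $z^j\to\bar z$ and
$$\operatorname{dist}\bigl(\lambda_j\nabla_y\varphi(x^j),\mathcal N^{\rm h}_Z(z^j)\bigr)\le3r_{k_j}\|\lambda_j\nabla\varphi(x^j)\|\to0 .$$
Since $\Gamma$ is closed, $\xi\in\mathcal N^{\rm h}_Z(\bar z)$ follows. ∎

### 3.3 Consequences and limitations

Both corollaries below rely on the fact that $\varphi$ does not depend on the objective.

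**Corollary 3.6.** *If $Z$ is locally contractible, $f\in C^1(\mathbb R^n)$, and $\bar z\in Z$, then*
$$|d(f|_Z)|(\bar z)=\operatorname{dist}\bigl(-\nabla f(\bar z),\mathcal N^{\rm h}_Z(\bar z)\bigr)=\max_{\mathcal D}\operatorname{dist}\bigl(-\nabla f(\bar z),\mathcal C_{\mathcal D}(\bar z)\bigr).$$

*Proof.* Lemma 2.3 gives $s_Z(\bar z,\xi)\le\operatorname{dist}(\xi,\mathcal N^{\rm h}_Z(\bar z))$. The converse follows from Proposition 3.3, applied to $\varphi\le0$, together with (3.1). The second equality follows from Theorem 3.2. ∎

**Corollary 3.7.** *Let $F\colon\mathbb R^n\to\mathbb R^m$ be continuously differentiable and $D\subset\mathbb R^m$ closed. Assume that $D$ and $Z:=F^{-1}(D)$ are locally contractible. If $\bar z\in Z$ satisfies $\mathcal N^{\rm h}_D(F(\bar z))\cap\ker F'(\bar z)^\top=\{0\}$, then*
$$\mathcal N^{\rm h}_Z(\bar z)\subset F'(\bar z)^\top\mathcal N^{\rm h}_D(F(\bar z)).$$

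*Proof.* Let $\varphi$ be the function from Theorem 3.2(b) for $D$. Then $\varphi(F(z),w)\le0$ describes $Z$. For $\xi\in\mathcal N^{\rm h}_Z(\bar z)$, Theorem 3.2(a) provides $(z^k,w^k)\to(\bar z,0)$ and $(\eta^k,\zeta^k)\in\mathbb R_+\nabla\varphi(F(z^k),w^k)$ with $F'(z^k)^\top\eta^k\to\xi$ and $\zeta^k\to0$.

If $\{\eta^k\}$ were unbounded, normalization and (3.1) would give a unit vector in $\mathcal N^{\rm h}_D(F(\bar z))\cap\ker F'(\bar z)^\top$. Thus, $\{\eta^k\}$ has an accumulation point $\eta$. It lies in $\mathcal N^{\rm h}_D(F(\bar z))$ by (3.1), and $\xi=F'(\bar z)^\top\eta$. ∎

**Remark 3.8.** If $\partial^{\rm c}$ is replaced by the limiting subdifferential, the role of $\mathcal N^{\rm h}_Z$ is played by $\mathcal N_Z$. Indeed, each regular normal is the negative gradient of a $C^1$ function at a local minimizer on $Z$, see Rockafellar and Wets (1998, Theorem 6.11). By Mehlitz (2021, Theorem 3.4) and a passage to the limit, the cone of every description contains $\mathcal N_Z(\bar z)$. For $\operatorname{dist}(z,Z)\le0$, equality holds by Rockafellar and Wets (1998, Example 8.53).

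Without local contractibility, a best description need not exist.

**Example 3.9.** In polar coordinates $(\varrho,\theta)$, let $Z\subset\mathbb R^2$ consist of the circles $\varrho=1$ and $\varrho=3$ and the spiral $\varrho=2+\tanh\theta$, $\theta\in\mathbb R$. This set is compact and connected.

Fix $\bar z\in Z$. One of the functions $e^{-2\theta}(\varrho-1)/(3-\varrho)$ and $e^{2\theta}(3-\varrho)/(\varrho-1)$, say $q$, is smooth near $\bar z$, and its radial derivative is nonzero. Locally, $Z=q^{-1}(E)$ holds for $E:=\{0\}\cup\{e^{4\pi k}\mid k\in\mathbb Z\}$. Patching $\operatorname{dist}(q(\cdot),E)$ with $\operatorname{dist}(\cdot,Z)$ gives a description whose cone at $\bar z$ lies in $\mathbb R\nabla q(\bar z)$. A best description $\mathcal D$ would therefore satisfy $\nabla\theta(z)\notin\mathcal C_{\mathcal D}(z)$ for all $z\in Z$.

Suppose that such a description exists. By (3.2) and compactness, Lemma 2.1 applies with $\Xi:=(\nabla\theta,0)$ on a compact neighborhood $B$ of $\operatorname{gph}\omega$ on which $z\ne0$. Choose $z^*\in((1,3)\times\{0\})\setminus Z$. There is $m>0$ such that $\Phi\ge m$ holds on the boundary of $B$ and at all points of $B$ with $z=z^*$.

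The open set $\Omega:=\{x\in\operatorname{int}B\mid\Phi(x)<m\}$ contains the connected set $\operatorname{gph}\omega$. Thus, it contains a path joining the lifts of the two circles. We prolong this path along these lifts so that a continuous choice of $\theta$ attains its maximum $2\pi N$, $N\in\mathbb N$, at both ends.

Now move each point of the path along $X$ until $\theta=2\pi N$. The required time is continuous along the path and bounded independently of $\eta$. By (2.1), the motion stays in $\Omega$ for small $\eta$. The $z$-component of the resulting path runs from $(1,0)$ to $(3,0)$ on the positive axis and misses $z^*$, a contradiction.

## 4 Application to mathematical programs with complementarity constraints

We begin with a test for membership in $\mathcal N^{\rm h}$.

**Lemma 4.1.** *Let $T\subset\mathbb R^n$ be a closed cone with $s_T(0,\xi)>0$. Then $T^+:=\{v\in T\mid\xi^\top v>0\}$ is contractible.*

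*Proof.* Take $H$ and $\delta$ for some positive rate $\sigma$. For $v\in T^+$, set $v':=\delta v/(1+\|v\|)$. First move $v$ along its ray to $v'$. Then follow $H(v',t)$ for $t\in[0,\delta]$. Finally, follow $H(\mu v',\delta)$ as $\mu$ decreases from $1$ to $0$. Due to $\xi^\top H(z,t)\ge\xi^\top z+\sigma t$, this contracts $T^+$ within itself to the point $H(0,\delta)\in T^+$. ∎

Let $Z$ be given by $C^1$ constraints
$$g_i(z)\le0,\qquad h_i(z)=0,\qquad0\le G_i(z)\perp H_i(z)\ge0,$$
and let $\mathcal D_{\min}$ be the description which uses $\min(G_i(z),H_i(z))=0$. MPCC-LICQ holds at $\bar z\in Z$ if those of the functions $g_i,h_i,G_i,H_i$ which vanish at $\bar z$ have linearly independent gradients there. Let $\mathcal K(\bar z)$ consist of all linear combinations of these gradients whose coefficients satisfy $\lambda^g_i\ge0$ and, whenever $G_i(\bar z)=H_i(\bar z)=0$, also $\lambda^G_i\lambda^H_i\ge0$. Then C-stationarity means $-\nabla f(\bar z)\in\mathcal K(\bar z)$.

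**Proposition 4.2.** *If MPCC-LICQ holds at $\bar z$, then $\mathcal N^{\rm h}_Z(\bar z)=\mathcal C_{\mathcal D_{\min}}(\bar z)=\mathcal K(\bar z)$.*

*Proof.* The vanishing functions are part of a $C^1$ coordinate system centered at $\bar z$. In these coordinates, $Z$ is locally a product $T$ of copies of $\mathbb R_-$, $\{0\}$, $\mathbb R$, and $\Lambda:=\{(a,b)\mid0\le a\perp b\ge0\}$. Thus, Proposition 3.3 gives $\mathcal N^{\rm h}_Z(\bar z)\subset\mathcal C_{\mathcal D_{\min}}(\bar z)$.

By Mehlitz (2021, Proposition 4.1), each element of $\mathcal C_{\mathcal D_{\min}}(\bar z)$ is a limit of combinations with the above sign conditions, where the gradients are evaluated at points tending to $\bar z$. The coefficients converge by MPCC-LICQ, so $\mathcal C_{\mathcal D_{\min}}(\bar z)\subset\mathcal K(\bar z)$.

Finally, let $\lambda$ be the coefficient vector of an element of $\mathcal K(\bar z)$, completed by zeros. By Lemma 2.3 and bi-Lipschitz invariance, it suffices to show $\lambda\in\mathcal N^{\rm h}_T(0)$. As this cone is closed, we may assume that each pair belonging to a factor $\Lambda$ has two positive or two nonpositive entries. Write $T=A\times\Lambda^k$, where $\Lambda^k$ collects the positive pairs. The linear form $\lambda$ is nonpositive on $A$ and positive on $\Lambda^k\setminus\{0\}$. Shrinking the $A$-component is a deformation retraction of $T^+$ onto $\Lambda^k\setminus\{0\}\cong\mathbb R^k\setminus\{0\}$. This set is not contractible, so Lemma 4.1 applies. ∎

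Under MPCC-LICQ, no description, smooth or not, can therefore remove a C-stationary point. This agrees with the Morse-theoretic role of these points found by Jongen et al. (2009).

## 5 Application to piecewise affine and bilevel programs

### 5.1 Piecewise affine data

Let $Z$ be a finite union of convex polyhedra. Near $z\in Z$, it coincides with $z+T_Z(z)$, where $T_Z(z)$ is the tangent cone. We set
$$T^+_Z(z,\xi):=\{v\in T_Z(z)\mid\xi^\top v>0\}.$$
For $\xi=-\nabla f(z)$, these are the feasible descent directions. They correspond to the lower links of piecewise linear Morse theory, see Grunert et al. (2023). For weak slopes of piecewise affine functions, see also Ioffe and Lewis (2008).

**Theorem 5.1.** *We have $\xi\notin\mathcal N^{\rm h}_Z(\bar z)$ if and only if $T^+_Z(z,\xi)$ is contractible for all $z\in Z$ near $\bar z$.*

Before the proof, let us note a simple case.

$(*)$ If $T_Z(z)$ is invariant under translations along a line on which $\xi$ does not vanish, then these translations show $s_Z(z,\xi)>0$. By Lemma 4.1, $T^+_Z(z,\xi)$ is contractible. If $Z$ is a cone, this applies whenever $\xi^\top z\ne0$.

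*Proof.* Necessity follows from Lemmas 2.3 and 4.1. We prove sufficiency by induction on $n$, the case $n=0$ being vacuous. We may assume that $\bar z=0$ and that $Z$ is a cone. The hypothesis then holds at every $z\in Z$.

Let us show $s_Z(z,\xi)>0$ for $z\in Z\setminus\{0\}$. By $(*)$, we may assume $\xi^\top z=0$. We have $T_Z(z)=\mathbb Rz+T'$ for a finite union $T'\subset z^\perp$ of polyhedral cones. For $v\in T'$ and small $t>0$,
$$T^+_Z(z+tv,\xi)=\mathbb Rz+T^+_{T'}(v,\xi).$$
The induction hypothesis gives $s_{T'}(0,\xi)>0$. Keeping the component along $z$ fixed yields $s_Z(z,\xi)>0$.

Apply Lemma 2.4 to $\{z\in Z\mid\|z\|=1\}\times\{\xi\}$. For $z\in Z$ with $\|z\|\ge R:=1/\tau_0$, set
$$g(z):=\|z\|\,G\bigl(z/\|z\|,\xi,1/\|z\|\bigr)\in Z .$$
Then $\|g(z)-z\|\le1$ and $\xi^\top(g(z)-z)\ge c$. We extend $g$ to $Z$ in two steps, preserving $\xi^\top g(z)>\xi^\top z$.

First, let $A:=\{z\in Z\cap\mathbb B_R(0)\mid\xi^\top z\ge-c/2\}$. At the points of $A$ with norm $R$, $g$ takes values in $T^+_Z(0,\xi)$. By (T2), it extends from these points to a map $A\to T^+_Z(0,\xi)$. We multiply this extension by $\max(1,(\xi^\top z+c)/\xi^\top g(z))$, which equals $1$ for $\|z\|=R$.

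Second, $g$ is now given on the closed set $A':=A\cup\{z\in Z\mid\|z\|\ge R\}$. Since $Z$ is contractible, (T2) extends it to a map $Z\to Z$. We multiply this map by a continuous function with values in $[0,1]$ which equals $1$ on $A'$ and vanishes where $\xi^\top g(z)\le\xi^\top z$. Due to $\xi^\top z<0$ on $Z\setminus A'$, the strict inequality now holds everywhere.

By compactness, there are $C,c'>0$ with $\|g(z)-z\|\le C$ and $\xi^\top(g(z)-z)\ge c'$ on $Z$. The map $H(z,t):=(t/C)\,g(Cz/t)$, with $H(z,0):=z$, shows $s_Z(0,\xi)\ge c'/C$. ∎

The auxiliary variables in Theorem 3.2 vanish on the feasible set. Nevertheless, they cannot be omitted.

**Example 5.2.** Let $L\subset\mathbb R^3$ arise from the first coordinate axis by replacing a segment with a polygonal arc knotted as a trefoil. The set
$$Z:=\{(tx,t)\mid x\in L,\ t>0\}\cup\{(z_1,0,0,z_4)\mid z_1\in\mathbb R,\ z_4\le0\}\subset\mathbb R^4$$
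is a finite union of polyhedral cones. Let $f(z):=-z_4$, so that $\xi=e_4$.

Statement $(*)$ applies at each $z\in Z$ with $z_4\ne0$. It also applies at the other nonzero points of $Z$, since $Z$ coincides with $\operatorname{span}\{e_1,e_4\}$ near them. Moreover, $T^+_Z(0,e_4)\cong L\times(0,\infty)$ is contractible. By Theorems 3.2 and 5.1, the origin is not A$\partial^{\rm c}$-stationary in a best description.

We claim that it is A$\partial^{\rm c}$-stationary in every description with $d=0$. Otherwise, Lemma 2.1 applies on some ball $\mathbb B_{2\delta}(0)\subset\mathbb R^4$ with $\Xi\equiv e_4$ and $\sigma\in(0,1)$. Take two loops in $\mathbb R^4\setminus Z$ with a common base point, and scale them into $\mathbb B_{\sigma\delta/2}(0)$. Choose $\eta$ such that $\Phi>\eta(1+\delta)$ on both loops, and move them along $-X$ for time $\delta$. By (2.1), they never meet $Z$. They end in
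$$\{z_4<0\}\setminus Z=\mathbb R\times(\mathbb R^2\setminus\{0\})\times(-\infty,0),$$
whose fundamental group is $\mathbb Z$. Hence, $\pi_1(\mathbb R^4\setminus Z)$ is abelian. However, $Z$ is the cone over a trefoil knot in the unit sphere, so this group is the nonabelian trefoil group.

### 5.2 Bilevel programs with affine constraints

Mehlitz (2021, Section 5) studies bilevel programs whose upper level constraints and lower level problem are affine. Their feasible sets are finite unions of polyhedra, so they have best descriptions. Recognizing the stationary points which remain is a different matter.

**Proposition 5.3.** *There is no algorithm which decides, for a given linear bilevel program with integer data and feasible origin, whether the origin is A$\partial^{\rm c}$-stationary in every description of the feasible set.*

*Proof.* By a result of Novikov, no algorithm decides whether a finite simplicial complex is contractible, see Tancer (2016, Appendix). Let $\Delta$ be such a complex with vertices $1,\dots,n$. Let $S_1,\dots,S_m$ be the nonempty vertex sets which are not faces. Consider
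$$\min_{x,y}\Bigl\{-\sum\nolimits_ix_i\Bigm|x\ge0,\ y\le0,\ y\in\operatorname*{arg\,min}_{y'}\bigl\{-\sum\nolimits_jy'_j\bigm|y'_j\le x_i\ (i\in S_j,\ j=1,\dots,m)\bigr\}\Bigr\}.$$
The lower level solution is $y_j=\min_{i\in S_j}x_i$. Thus, the feasible set $Z$ is the cone of all $(x,0)$ such that $x\ge0$ and the support of $x$ is empty or a face of $\Delta$.

The negative gradient $\xi$ of the objective is positive on $Z\setminus\{0\}$, and $T^+_Z(0,\xi)\cong|\Delta|\times(0,\infty)$. By $(*)$ and Theorems 3.2 and 5.1, the origin is stationary in every description if and only if $\Delta$ is not contractible. ∎

For a given description which is semialgebraic over $\mathbb Q$, stationarity of the origin is a first-order statement over the reals, and it is decidable by Tarski's theorem. Consequently, no algorithm turns every linear bilevel program into a best description of this kind.

## 6 Conclusions and perspectives

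Every closed, locally contractible feasible set has a best description with respect to asymptotic Clarke stationarity, and one smooth inequality suffices. The associated cone $\mathcal N^{\rm h}_Z$ determines the weak slope of every continuously differentiable objective. Under MPCC-LICQ, it reduces to the cone of C-stationarity.

The theorem marks the limit of what a reformulation can achieve, but it does not provide a numerical method. Our function $\varphi$ is built from infinitely many steps and is not semialgebraic in general. It remains open whether each closed semialgebraic set has a semialgebraic best description, and how many auxiliary variables are really needed.
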